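# Partially Observed Stochastic Shortest Path Problems: A Simpler Proof of Patek's Theorem, with a Correction for Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Patek's theorem on partially observed stochastic shortest path problems. The model has finitely many states, actions and observations, costs of either sign, and observable termination. It is assumed that some stationary policy terminates with probability one, and that every policy that does not has unbounded expected cost from some prior. We prove that the optimal cost is the unique bounded solution of Bellman's equation, that a proper optimal policy exists, and that the optimal stationary policies are the greedy ones. We also prove that value iteration converges from every bounded function, and policy iteration from every proper policy with bounded cost. The original treats this last boundedness condition as automatic. We show by example that it is not, and that the policy iteration statement is false without it. As a by-product, the optimal cost is continuous, and both convergence results hold uniformly and at a geometric rate.

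## 1 Introduction

This paper concerns the problem of steering a finite Markov chain to a terminal state at least expected total cost, when the controller sees only noisy observations of the state. Patek [9, 10] extended the stochastic shortest path theory of Bertsekas and Tsitsiklis [4] to this setting. His main theorem [10, Proposition 2] covers Bellman's equation, optimal stationary policies, value iteration and policy iteration. Its proof develops a contraction theory for inevitable termination and imports a lower bound from [4]. It then constructs a fixed point by policy iteration, and treats value iteration through a perturbed problem and two monotone limits.

We prove the theorem from two lemmas: a comparison inequality and the existence of one bounded fixed point. The proof needs no contraction mapping, no perturbed or perfectly observed problem, and no outside theorem of dynamic programming.

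It also avoids two steps of [10] that are not valid in general, namely the two observations preceding Proposition 2 there.

1. The first observation implies that every proper policy has bounded cost. This can fail, and policy iteration can then remain forever at a suboptimal proper policy (Section 4.2). We therefore state the boundedness of the initial policy's cost explicitly. **This is the only change to the theorem, and the theorem is false if the condition is omitted.**
2. The second observation bounds costs from below by the value of the perfectly observed problem. That value can be $-\infty$ under the assumptions of the theorem (Section 4.1). We prove the required lower bound directly, with no additional assumption.

### 1.1 Related Literature

The closest earlier work is [9, 10], and our comments refer to the technical report [10]. We know of no other proof under the same assumptions. James and Collins [8] extend [4] to Borel state spaces, assuming that the optimal cost is bounded below and using a uniform notion of properness. Bertsekas [3] treats arbitrary state spaces with nonnegative costs. He also gives examples of unbounded solutions of Bellman's equation and of proper policies with unbounded cost. In abstract models, Bertsekas [2] and Peng, Stachurski and Yang [11] deduce convergence results from the existence of a suitable fixed point, as we do. The latter authors require every policy operator to be globally stable, which excludes the improper policies allowed here.

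Several ingredients of our proof are known. Lemma 1 combines the properness test of [4] and [10, Lemma 5] with a standard upper estimate (cf. [2, Proposition 3.1]). Bounding policy iteration by value iteration is classical (cf. [11, Proposition 2.3]). Hansen [7] starts value iteration from the cost of the uniformly random policy, and credits Scherrer with observing that this policy is proper. Concavity of the value iterates goes back to Åström [1]. Normalizing value functions and taking a lower limit is a technique of Sennott [14] and Schäl [13] for average cost problems, where Platzman [12] used concavity to control relative values under partial observation. What we add is a way of combining these devices: if the value iterates were unbounded below, they would yield an improper policy whose costs are bounded above.

### 1.2 Outline

Section 2 sets out the model. Section 3 proves the theorem and discusses some consequences. Section 4 gives the two examples, and Section 5 concludes.

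## 2 Formulation

We keep the model and the assumption labels of [10]. Applying an action $u\in U$ in a state $i\in S=\{1,\dots,n\}$ costs $g(i,u)\in\mathbb R$ and leads to state $j$ with probability $p_{ij}(u)$. If $j\in S$, a symbol $z\in Z$ is then observed with probability $p_z(j,u)$.

**Assumption A** *There are finitely many states, actions and symbols. The only state outside $S$ is a terminal state $\Omega$, which is absorbing and free of cost. A transition to $\Omega$, and no other transition, is announced by a special symbol outside $Z$.*

Until termination, the *information state* is the conditional distribution of the current state. It is a row vector in the probability simplex $X\subset\mathbb R^n$, whose vertices we denote by $e_1,\dots,e_n$. A policy is a sequence $\pi=(\mu_0,\mu_1,\dots)$ of maps $X\to U$, and we write $\mu$ for the stationary policy $(\mu,\mu,\dots)$. The space $\mathcal J_B$ consists of the bounded real functions on $X$, with the sup-norm $\|\cdot\|$. Limits and inequalities of functions are pointwise unless a norm is indicated.

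### 2.1 Dynamic Programming Formulation

Let $g_u$ be the column vector with entries $g(i,u)$, and let $A_{uz}$ be the $n\times n$ matrix with entries $p_{ij}(u)p_z(j,u)$. If $u$ is applied at $x\in X$, the coordinates of $xA_{uz}$ sum to the probability of observing $z$. Normalizing this vector gives the next information state. The probability of terminating at this step is $q(x,u)=\sum_i x_ip_{i\Omega}(u)$.

To avoid normalizing, we extend every function on $X$ to the cone $\mathbb R^n_+$ homogeneously: $J(0)=0$ and $J(\lambda x)=\lambda J(x)$ for $\lambda>0$. In particular, the constant function $\mathbf 1$ extends to $\sum_i x_i$. The operators of [10] then become

$$T_uJ(x)=xg_u+\sum_{z\in Z}J(xA_{uz}),\qquad TJ=\min_{u\in U}T_uJ, \tag{1}$$

and $T_\mu J(x)=T_{\mu(x)}J(x)$ for $x\in X$. Equation (1) holds on the whole cone, and it also makes sense when $J$ takes the value $+\infty$. We call $\mu$ *greedy* for $J$ if $T_\mu J=TJ$. Greedy policies exist because $U$ is finite.

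Let $P_\mu J=T_\mu J-T_\mu\mathbf 0$. This operator is linear and monotone, and $P_\mu^k\mathbf 1(x)$ is the probability that $\mu$, started at $x$, has not terminated after $k$ stages. We call $\mu$ *proper* if $P_\mu^k\mathbf 1(x)\to0$ for each $x\in X$. The cost of a policy and the optimal cost, which a priori may be infinite, are

$$J_\pi=\liminf_{k\to\infty}T_{\mu_0}\cdots T_{\mu_k}\mathbf 0,\qquad J^*=\inf_\pi J_\pi .$$

A policy $\pi$ is *optimal* if $J_\pi=J^*$.

**Assumption C** *Some stationary policy is proper. If a policy $(\mu_0,\mu_1,\dots)$ does not terminate with probability one from every prior, then $\limsup_k T_{\mu_0}\cdots T_{\mu_k}\mathbf 0(x)=\infty$ for some $x\in X$.*

Three properties can be read off from Equation (1).

(i) **(Monotonicity)** The operators $T_u$, $T_\mu$ and $T$ are monotone, and $TJ\le T_\mu J$.

(ii) **(Cost Shifting)** For $x\in X$ and $c\in\mathbb R$, we have $T_u(J+c\mathbf 1)(x)=T_uJ(x)+c\,(1-q(x,u))$. With (i), this gives $\|TJ-TJ'\|\le\|J-J'\|$ on $\mathcal J_B$.

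(iii) **(Lower Limits)** If $L=\liminf_k J_k$ is nowhere $-\infty$, then $T_uL\le\liminf_k T_uJ_k$, and likewise for $T_\mu$ and $T$. Indeed, the lower limit is superadditive and commutes with a finite minimum.

Applying (iii) to $J_k=T_\mu^k\mathbf 0$ gives

$$T_\mu J_\mu\le J_\mu\qquad\text{whenever } J_\mu\in\mathcal J_B. \tag{2}$$

## 3 Analysis

Assumptions A and C are in force throughout this section.

**Lemma 1 (Comparison)** *Suppose that $V\in\mathcal J_B$ and $T_\mu V\le V$. Then $\mu$ is proper, and $\limsup_k T_\mu^kJ\le V$ for every $J\in\mathcal J_B$. In particular, $J_\mu\le V$.*

**Proof.** For every $k$,

$$T_\mu^kJ=T_\mu^kV+P_\mu^k(J-V)\le V+\|J-V\|\,P_\mu^k\mathbf 1 .$$

Taking $J=\mathbf 0$ shows that the finite-horizon costs of $\mu$ are bounded above, so $\mu$ is proper by Assumption C. The last term therefore tends to zero for every $J\in\mathcal J_B$. **Q.E.D.**

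**Lemma 2 (Existence)** *The operator $T$ has a fixed point in $\mathcal J_B$.*

**Proof.** Let $Q$ and $\bar g$ be the averages over $u\in U$ of the matrices $(p_{ij}(u))_{i,j\in S}$ and the vectors $g_u$. Since a proper policy exists, $\Omega$ can be reached from every state when actions are drawn uniformly at random. Hence $Q^k\to0$, and the equation $v=\bar g+Qv$ has a solution. Put $V_0(x)=xv$. A minimum is at most an average, so $TV_0(x)\le x(\bar g+Qv)=V_0(x)$.

The functions $V_k=T^kV_0$ thus decrease with $k$. By Equation (1) and induction, they are concave on the cone. Define

$$m_k=\min_{i}V_k(e_i),\qquad h_k=V_k-m_k\mathbf 1 .$$

Being concave and homogeneous, $h_k$ is superadditive. It follows that $h_k(x)\ge\sum_i x_ih_k(e_i)\ge0$, and then that

$$h_k(x)\ge h_k(y)\qquad\text{whenever } x\ge y\ge0 \text{ coordinatewise}. \tag{3}$$

In particular, $V_k\ge m_k\mathbf 1$. If the numbers $m_k$ are bounded below, then $V_k$ decreases to some $F\in\mathcal J_B$. The sum and the minimum in Equation (1) are finite, so $V_{k+1}=TV_k$ gives $F=TF$ in the limit.

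It remains to exclude the case $m_k\to-\infty$. In that case, let

$$h=\liminf_{k\to\infty} h_k,\qquad D=\{x\in X: h(x)<\infty\}.$$

*(a) The set $D$ is nonempty, and $h$ is bounded on $D$.* Some vertex attains $m_k$ for infinitely many $k$, and $h$ vanishes there. Next, let $x\in D$ have smallest positive coordinate $\lambda$. Every $y\in X$ with the same support as $x$ satisfies $\lambda y\le x$, so $0\le h(y)\le h(x)/\lambda$ by Equation (3). There are only finitely many supports.

*(b) For each $x\in D$ there is an action $u$ with $q(x,u)=0$ and $T_uh(x)\le h(x)$.* Take a subsequence along which $h_k(x)\to h(x)$ and one fixed action $u$ attains the minimum in $TV_k(x)$. Along it we have $T_uV_k(x)\le V_k(x)$, which by (ii) reads

$$T_uh_k(x)-m_k\,q(x,u)\le h_k(x).$$

The right side is bounded, $T_uh_k(x)\ge xg_u$, and $-m_k\to\infty$. Hence $q(x,u)=0$. The lower limit of $h_k$ along the subsequence is at least $h$, so (i) and (iii) give $T_uh(x)\le h(x)$.

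Now let $\mu$ use the actions from (b) on $D$ and be greedy for $V_0$ elsewhere. By (a), we can choose $c\ge0$ with $h\le V_0+c\mathbf 1$ on $D$. The function $W=\min\{h,V_0+c\mathbf 1\}$ is bounded, and

$$\begin{aligned}
T_\mu W&\le T_\mu h\le h=W &&\text{on } D,\\
T_\mu W&\le T_\mu(V_0+c\mathbf 1)\le V_0+c\mathbf 1=W &&\text{on } X\setminus D.
\end{aligned}$$

By Lemma 1, $\mu$ is proper. But at each $x\in D$ its probability of terminating in one step is zero, and every possible next information state lies in $D$ because $T_\mu h(x)<\infty$. So $\mu$ never terminates from the nonempty set $D$, a contradiction. **Q.E.D.**

The main theorem now follows by repeated use of Lemma 1.

**Proposition 1** *Under Assumptions A and C, the following hold.*

1. *The function $J^*$ is bounded and is the only fixed point of $T$ in $\mathcal J_B$. A stationary policy $\mu$ is optimal if and only if $T_\mu J^*=TJ^*$. Such policies exist, and all of them are proper.*
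2. *(Value Iteration) $T^kJ\to J^*$ for every $J\in\mathcal J_B$.*
3. *(Policy Iteration) Let $\mu_0$ be a proper policy with $J_{\mu_0}\in\mathcal J_B$, and let $\mu_k$ be greedy for $J_{\mu_{k-1}}$ for $k\ge1$. Then every $\mu_k$ is proper, and $J_{\mu_k}\to J^*$.*

**Proof.** Let $F$ be the fixed point from Lemma 2, and let $\mu^*$ be any policy that is greedy for $F$. Given $J\in\mathcal J_B$, put $L=\liminf_k T^kJ$. This function is bounded, since $\|T^kJ-F\|\le\|J-F\|$, and it satisfies $TL\le L$ by (iii). Let $\nu$ be greedy for $L$. Applying Lemma 1 to $(\mu^*,F)$ and to $(\nu,L)$, and using $F=T^kF\le T_\nu^kF$, we obtain

$$\limsup_k T^kJ\;\le\;\limsup_k T_{\mu^*}^kJ\;\le\; F\;\le\;\limsup_k T_\nu^kF\;\le\; L\;=\;\liminf_k T^kJ .$$

Thus $T^kJ\to F$ for every $J\in\mathcal J_B$. In particular, $T$ has no other bounded fixed point.

By (i), every policy satisfies $J_\pi\ge\lim_k T^k\mathbf 0=F$. By Lemma 1, $\mu^*$ is proper and $J_{\mu^*}\le F$. Hence $F=J^*$, and every policy greedy for $J^*$ is proper and optimal. Conversely, if $J_\mu=J^*$, then Equation (2) gives $T_\mu J^*\le J^*=TJ^*$, so $\mu$ is greedy for $J^*$. This proves Parts 1 and 2.

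For Part 3, suppose that $J_{\mu_{k-1}}$ is bounded, and put $V=TJ_{\mu_{k-1}}$. Equation (2) gives $V\le J_{\mu_{k-1}}$, so $T_{\mu_k}V\le T_{\mu_k}J_{\mu_{k-1}}=V$. By Lemma 1, $\mu_k$ is proper and $J^*\le J_{\mu_k}\le TJ_{\mu_{k-1}}$. In particular, $J_{\mu_k}$ is bounded. By induction,

$$J^*\le J_{\mu_k}\le T^kJ_{\mu_0}, \tag{4}$$

and the right side tends to $J^*$ by Part 2. **Q.E.D.**

### 3.1 Discussion

The proof uses the second half of Assumption C only for stationary policies.

Its longest step, the exclusion of $m_k\to-\infty$, can be skipped whenever the lower bound used in [10] is available from [4]. In that case the perfectly observed Bellman equation has a solution $w\in\mathbb R^n$. The function $\ell(x)=xw$ then satisfies $T\ell\ge\ell$, so $V_k\ge\ell-\|V_0-\ell\|\mathbf 1$ for all $k$. The step is needed only for problems that the argument of [10] does not reach.

Continuity of $J^*$ under Assumptions A and C is left unresolved in [10, Section 5]. The next result settles it, strengthens the convergence statements, and explains the boundedness condition in Part 3. It plays no role in the proof above. The semicontinuity argument is a special case of [6], and the passage from concavity to a geometric rate is in the spirit of [5].

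**Corollary 1** *Under Assumptions A and C, the following hold.*

1. *The function $J^*$ is concave and continuous on $X$.*
2. *For each $c>0$ there is an integer $m\ge1$ such that $\|T^kJ-J^*\|\le2^{-\lfloor k/m\rfloor}\|J-J^*\|$ for all $k$ and all $J$ with $\|J-J^*\|\le c$. Hence the convergence in Parts 2 and 3 of Proposition 1 is uniform and geometric.*
3. *A stationary policy $\mu$ has bounded cost if and only if it is uniformly proper, meaning that $\|P_\mu^k\mathbf 1\|\to0$.*

**Proof.** As the decreasing limit of the continuous concave functions $V_k$, the function $J^*$ is concave and upper semicontinuous. The function $G=J^*+\|J^*\|\mathbf 1$ is nonnegative and superadditive, so it is monotone in the sense of Equation (3). Given $x\in X$ and $0<\lambda<1$, every $y\in X$ close enough to $x$ satisfies $y\ge\lambda x$, and hence $G(y)\ge\lambda G(x)$. This gives lower semicontinuity and proves Part 1.

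The continuous functions $T^k(J^*-c\mathbf 1)$ increase to $J^*$ on the compact set $X$. By Dini's theorem, $T^m(J^*-c\mathbf 1)\ge J^*-\frac c2\mathbf 1$ for some $m\ge1$. Fix $x\in X$ and put

$$\varphi(t)=T^m(J^*+t\mathbf 1)(x)-J^*(x).$$

Since $T$ is monotone and is a minimum of affine maps, $\varphi$ is concave. Also $\varphi(0)=0$ and $\varphi(-c)\ge-c/2$. For $0\le t\le c$ it follows that $\varphi(-t)\ge-t/2$ and $\varphi(t)\le-\varphi(-t)\le t/2$. Taking $t=\|J-J^*\|$ and using (i), we get $\|T^mJ-J^*\|\le\frac12\|J-J^*\|$. Part 2 follows by iteration, using (ii) and Equation (4).

If $\|P_\mu^k\mathbf 1\|\to0$, this submultiplicative sequence decays geometrically, so $J_\mu=\sum_{k\ge0}P_\mu^kT_\mu\mathbf 0$ is bounded. Conversely, let $J_\mu$ be bounded. For every $c>0$, Equation (2) gives

$$T^k(J_\mu-c\mathbf 1)\le T_\mu^k(J_\mu-c\mathbf 1)\le J_\mu-cP_\mu^k\mathbf 1 .$$

The left side tends uniformly to $J^*$, so $\limsup_k\|P_\mu^k\mathbf 1\|\le\|J_\mu-J^*\|/c$. Letting $c\to\infty$ proves Part 3. **Q.E.D.**

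Thus, if "proper" is read as "uniformly proper", which is how the proof in [10] uses it, the policy iteration statement holds with no further condition.

## 4 Examples

In both examples $S=\{1,2\}$ and $Z$ has one element, so the controller observes only whether the process has terminated.

### 4.1 Perfect Information Need Not Give a Finite Lower Bound

Let $U=\{1,2,\text{stop}\}$. Stopping costs nothing and terminates the process. An action $u\in\{1,2\}$ is a guess of the current state. It costs $-1$ if correct and $3$ otherwise, and the next state is uniform on $S$.

From a given prior, a policy either stops at some fixed stage or guesses forever. In the second case, every stage after the first has expected cost $1$. So Assumptions A and C hold. A controller who sees the state, however, can guess correctly forever. The perfectly observed problem therefore has value $-\infty$.

### 4.2 Policy Iteration Can Stall at a Proper Policy

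Let $U=\{a,b\}$ and $g\equiv1$ on $S\times U$. The transition probabilities within $S$ are

$$\big(p_{ij}(a)\big)=\frac12\begin{pmatrix}1&0\\ 2/3&1/3\end{pmatrix},\qquad \big(p_{ij}(b)\big)=\begin{pmatrix}1/3&2/3\\ 0&1\end{pmatrix}.$$

Identify the information state with the probability $s\in[0,1]$ of state 2. Action $a$ terminates with probability $1/2$ and otherwise moves $s$ to $\alpha(s)=s/3$. Action $b$ never terminates and moves $s$ to $\beta(s)=(s+2)/3$. Always using $a$ is proper and costs $2$. Since every stage costs $1$, Assumptions A and C hold.

The maps $\alpha$ and $\beta$ are injective, and their ranges are disjoint and omit $1/2$. Let $R$ consist of $1/2$ and its images under finite compositions of these maps. Each point of $R$ arises from exactly one composition (the empty one for $1/2$), and both maps send the complement of $R$ into itself. We can therefore define $N:[0,1]\to\{0,1,2,\dots\}$, vanishing off $R$, so that for all $s$

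$$N(1/2)=1,\qquad N(\alpha(s))=3N(s),\qquad N(\beta(s))=\max\{N(s)-1,0\}.$$

Let $\mu(s)=b$ if $N(s)>0$, and $\mu(s)=a$ otherwise. Started at $s$, this policy uses $b$ exactly $N(s)$ times and then uses $a$ until termination. It is proper, and its cost $J_\mu=N+2$ is finite everywhere but unbounded. Moreover,

$$T_aJ_\mu=2+\tfrac32N,\qquad T_bJ_\mu=3+\max\{N-1,0\}.$$

Where $N=0$, these values are $2$ and $3$. Where $N\ge1$, the second equals $N+2$ and is strictly smaller than the first. So $\mu$ is the only policy greedy for $J_\mu$, and policy iteration started at $\mu$ never leaves it. Yet $J_\mu(1/2)=3$, while $J^*(1/2)\le2$.

## 5 Conclusions

Under Assumptions A and C, the main theorem of [10] reduces to a comparison inequality and the existence of a bounded fixed point, which follows from concavity on the simplex. The statements about Bellman's equation, optimal policies and value iteration hold exactly as given in [10]. The statement about policy iteration holds for initial policies with bounded cost, equivalently for uniformly proper ones, and can fail for other proper policies. The optimal cost is continuous, and both algorithms converge uniformly and geometrically from bounded initial data.
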